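# Operator learning with PCA-Net: Weyl laws and optimal sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** PCA-Net approximates a nonlinear operator by a neural network acting between principal components of its inputs and outputs. Its accuracy is limited by the PCA eigenvalues of the output distribution, and its cost includes the samples needed to learn the components. The present work determines both for a class of nonlinear operators that need not be holomorphic. For random input fields with independent coefficients, the output is shown to be a martingale in frequency, up to a smoother remainder. Under a non-degeneracy condition, $N=O(d)$ samples then suffice for empirical PCA of dimension $d$ to come within a factor $1+O(\sqrt{d/N})$ of the optimal error. The same decomposition gives a Weyl law for the PCA eigenvalues, with an explicit constant. Both results hold for periodic Darcy flow, including lognormal coefficients, and for the two-dimensional Euler equations at any time. The sample bound extends to the Navier–Stokes equations, uniformly in the viscosity $\nu$, for $d\lesssim1/\nu$. For initial data in $H^r$, it replaces the previous requirement $N\gtrsim d^{1+2r}$.

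## 1. Introduction

Neural operators replace the repeated numerical solution of a PDE by a trained map between function spaces (Lu et al., 2021; Kovachki et al., 2023). Many of them expand their output in a learned basis. In PCA-Net (Hesthaven and Ubbiali, 2018; Bhattacharya et al., 2021), this basis comes from principal component analysis (PCA) of sampled solutions. Two questions arise before the network is chosen. How large must the dimension $d$ be? How many samples $N$ are needed to find the basis?

The first question concerns the PCA eigenvalues of the output, whose tail bounds the error of every linear decoder from below (Lanthaler et al., 2022). Upper bounds on this tail follow from smoothness of the output (Lanthaler, 2023) or holomorphy of the operator (Cohen and DeVore, 2016). Lower bounds are available for transported discontinuities (Lanthaler et al., 2023). To our knowledge, exact asymptotics have not been obtained for Darcy flow or the Euler equations.

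For the second question, the general estimate is an additive excess error of order $\sqrt{d/N}$ (Bhattacharya et al., 2021; Lanthaler, 2023). It is also the estimate used in the recent analysis of Adcock et al. (2026). For Navier–Stokes data in $H^r$, it requires $N\sim d^{1+2r}$, which is $d^7$ already for $r=3$. Rates beyond Monte Carlo are known for holomorphic parametric problems, through polynomial approximation (Cohen et al., 2020; Adcock et al., 2024), but they do not compare empirical PCA with optimal PCA.

Sharper comparisons are known under conditions on spectral gaps (El Hanchi et al., 2025), and for random vectors $Y$ satisfying

$$
\big(\mathbb E|\langle Y,\phi\rangle|^p\big)^{1/p}\le C\sqrt p\,\big(\mathbb E\langle Y,\phi\rangle^2\big)^{1/2}\qquad\text{for all }\phi\text{ and }p\ge2
\tag{1}
$$

(Reiss and Wahl, 2020; Milbradt and Wahl, 2020). Lanthaler (2023) asked whether (1) survives the application of a nonlinear operator, and conjectured for Darcy flow that $N\sim d$ should suffice.

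The difficulty is that (1) concerns every linear functional. It calls for matching upper and lower bounds, and these do not follow from the regularity of the samples. The Euler solution map, for instance, is not even uniformly continuous on bounded subsets of $H^r$ (Himonas and Misiołek, 2010).

The contributions of this paper are as follows.

- **Optimal sample size:** Non-degenerate operators with tame derivative bounds preserve (1) for fields with bounded independent coefficients (Theorem 3). Consequently $N\sim d$ samples suffice, with no logarithmic factor and no gap condition (Corollary 4).
- **Weyl law:** The ratio of output to input PCA eigenvalues converges to an explicit phase-space average (Theorem 6). This also gives the exact asymptotic advantage of PCA over Fourier truncation.
- **Darcy flow and fluid equations:** The hypotheses are verified for periodic Darcy flow (Theorem 7) and for the two-dimensional Euler equations (Theorem 9). The sample bound also covers Navier–Stokes down to the dissipation scale, and a class of symmetric hyperbolic systems. Without an assumption on the law of the coefficients, the conjecture $N\sim d$ is false (Proposition 8).

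The proof starts from the telescoping form of Bony's paralinearization (Bony, 1981; Meyer, 1981; Hörmander, 1990). For transport problems, the resulting operator is a version of Alinhac's (1986) paracomposition. The independence of a random frequency block from the linearization at lower frequencies was exploited by Bringmann (2021) and Deng et al. (2024) to construct solutions of dispersive equations. Here these ideas are used to identify the normalized output covariance up to a compact operator.

### 1.1 Overview

Section 2 recalls PCA-Net and reduces the sampling question to a moment inequality. Section 3 states the general results and their applications, with sketches of the proofs. Section 4 discusses their scope. Complete proofs are in the appendices.

### 1.2 Notation

Throughout, $\mathcal H$ is a real separable Hilbert space and $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. The operator to be learned is $\Psi^\dagger$, and its random input $u$ has law $\mu$. We write $a\lesssim b$ for $a\le Cb$, and $a\sim b$ if also $b\lesssim a$. Constants may change between lines. The mean over $\mathbb T^n\times S^{n-1}$ is denoted by $\operatorname{avg}$.

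## 2. PCA-Net methodology

### 2.1 Principal component analysis

Let $Y$ be a square-integrable random vector in $\mathcal H$, with uncentered covariance $\Sigma=\mathbb E[Y\otimes Y]$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The error of an orthogonal projection $P$, and the least error at rank $d$, are

$$
\mathcal R(P)=\mathbb E\|Y-PY\|^2,\qquad \mathcal R^{\rm opt}_d=\sum_{j>d}\lambda_j .
$$

Given independent copies $Y_1,\dots,Y_N$, let $\hat P_d$ project onto $d$ leading eigenvectors of $\hat\Sigma=N^{-1}\sum_iY_i\otimes Y_i$.

### 2.2 Projection error of empirical PCA

The following variant of the estimates cited above allows an additional term $\Theta$, which will accommodate viscosity.

**Proposition 1.** *Suppose $\mathcal R_d^{\rm opt}>0$, and let $\Theta\succeq0$ satisfy $\operatorname{tr}\Theta\le\mathcal R_d^{\rm opt}$ and $\|\Theta\|\le\mathcal R_d^{\rm opt}/d$. Consider the condition*

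$$
\big(\mathbb E|\langle Y,\phi\rangle|^p\big)^{2/p}\le Lp\,\langle(\Sigma+\Theta)\phi,\phi\rangle\qquad\text{for all }\phi\in\mathcal H.
\tag{2}
$$

*Let $\delta\in(0,1)$. Set $D=d/\delta^2$ if (2) holds for $p=4$, and $D=d+\log(1/\delta)$ if it holds for all $p\ge2$. There is $C=C(L)$ such that, for $N\ge CD$, with probability at least $1-\delta$,*

$$
\mathcal R(\hat P_d)\le\Big(1+C\sqrt{D/N}\Big)\,\mathcal R_d^{\rm opt}.
\tag{3}
$$

The proof is in Appendix A. The order $N\sim d$ is the least possible, since $N$ samples span at most $N$ dimensions.

### 2.3 PCA-Net architecture

A PCA-Net has the form $\Psi=\mathcal D\circ\psi\circ\mathcal E$. The encoder $\mathcal E$ returns $d_{\mathcal X}$ empirical principal components of the input, $\psi$ is a ReLU network, and the decoder $\mathcal D$ expands in $d_{\mathcal Y}$ empirical principal directions of $Y=\Psi^\dagger(u)$. If $\mu$ has compact support, on which $\Psi^\dagger$ is Lipschitz, then

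$$
\mathcal R^{\rm opt}_{d_{\mathcal Y}}\le\inf_\psi\mathbb E\|\Psi^\dagger(u)-\Psi(u)\|^2\le\mathcal R_{\rm out}+\operatorname{Lip}(\Psi^\dagger)^2\,\mathcal R_{\rm in},
\tag{4}
$$

where $\mathcal R_{\rm in}$ and $\mathcal R_{\rm out}$ are the errors of the two empirical projections. For the upper bound, extend $\Psi^\dagger$ by Kirszbraun's theorem and approximate the induced map between PCA coordinates uniformly.

## 3. Spectral theory

### 3.1 Tame operators

**Input distribution.** Let $(\rho_\ell)$ be an orthonormal basis of $\mathcal H$, and let $\Lambda\rho_\ell=\kappa_\ell\rho_\ell$, where $1\le\kappa_1\le\kappa_2\le\cdots$ and $\kappa_\ell\sim\ell^{1/n}$ for some $n\in\mathbb N$. The norms $\|v\|_m=\|\Lambda^mv\|$ define spaces $\mathcal H^m$. On the torus, $\Lambda$ will always be the Fourier multiplier $\max(1,|k|)$. The input is

$$
u=\bar u+\sum_{\ell\ge1}\kappa_\ell^{-\beta}z_\ell\rho_\ell,\qquad s:=\beta-\frac n2>0 .
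\tag{5}
$$

Here $\bar u$ belongs to every $\mathcal H^m$. The $z_\ell$ are i.i.d. and sub-Gaussian, with mean zero, variance one, and $0$ in the interior of their support. Thus $u\in\mathcal H^m$ almost surely for $m<s$.

Let $\Delta_j$ project onto the modes with $2^j\le\kappa_\ell<2^{j+1}$. For $j\ge0$, put

$$
V_j=\operatorname{ran}(\Delta_0+\dots+\Delta_j),\quad u^j=\bar u+\sum_{i<j}\Delta_i(u-\bar u),\quad\mathcal U_j=\operatorname{conv}\{u^0,\dots,u^{j+1}\}.
$$

**Definition 2.** An $\mathcal H$-valued operator $\Psi^\dagger$ is *tame with loss $q\ge0$* if the following hold almost surely.

1. $\Psi^\dagger(u^j)\to\Psi^\dagger(u)$ in $\mathcal H$.
2. The restriction of $\Psi^\dagger$ to $\bar u+V_j$ is $C^2$ near $\mathcal U_j$, with values in every $\mathcal H^m$.
3. For all integers $j,m\ge0$, all $v\in\mathcal U_j$ and all $h,k\in V_j$,

$$
\|D\Psi^\dagger(v)h\|_m\le G_m2^{jm}\|h\|_0,\qquad\|D^2\Psi^\dagger(v)[h,k]\|_0\le G_02^{jq}\|h\|_0\|k\|_0 .
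\tag{6}
$$

The $G_m$ are random variables with finite moments of all orders. We speak of the *bounded case* if the $z_\ell$ are bounded and the $G_m$ are constants.

Thus the first derivative does not raise frequencies, while the second may lose finitely many derivatives. Write $L_j=D\Psi^\dagger(u^j)$, and define the random linear operator

$$
B=\Lambda^\beta\Big(\sum_{j\ge0}L_j\Delta_j\Big)\Lambda^{-\beta}.
$$

We call $\Psi^\dagger$ *non-degenerate* if $0$ is not in the essential spectrum of $\mathbb E[BB^*]$.

**Theorem 3 (Structure of the output distribution).** *Let $\Psi^\dagger$ be tame with loss $q$, let $\beta>n+q$, and put $Y=\Psi^\dagger(u)$.*

*(a) The norm $\|B\|$ has finite moments of all orders, and*

$$
\Sigma=\Lambda^{-\beta}S\Lambda^{-\beta},\qquad S=\mathbb E[BB^*]+\text{a compact operator}.
$$

*Moreover, $\|\langle Y,\phi\rangle\|_{L^p_\mu}\le C_p\|\phi\|_{-\beta}$ for $2\le p<\infty$, with $C_p\lesssim\sqrt p$ in the bounded case.*

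*(b) If $\Psi^\dagger$ is non-degenerate, then $\lambda_j\sim j^{-2\beta/n}$, and*

$$
\|\langle Y,\phi\rangle\|_{L^p_\mu}\lesssim C_p\,\|\langle Y,\phi\rangle\|_{L^2_\mu}\qquad\text{for all }\phi\in\mathcal H.
$$

*In particular, (1) holds in the bounded case.*

*(c) Suppose that, with positive probability, the $L_j$ extend to uniformly bounded operators on $\mathcal H$, and there are linear maps $M_j$ on $V_j$ with*

$$
L_jM_jk=k,\qquad\|M_jk\|_m\le C_m2^{jm}\|k\|_0\qquad(j,m\ge0,\ k\in V_j).
$$

*The constants may depend on $u$. Then $\Psi^\dagger$ is non-degenerate.*

*Sketch of proof.* Expand each increment $\Psi^\dagger(u^{j+1})-\Psi^\dagger(u^j)$ to first order. The quadratic remainders are summable in $\mathcal H^\beta$, although $u$ has only $\beta-n/2$ derivatives. The linear terms form a martingale, because $L_j$ is independent of the $j$-th block. Martingale estimates supply the missing $n/2$ derivatives in every fixed direction. Appendix B gives the details.

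Proposition 1 with $\Theta=0$ now gives the following.

**Corollary 4 (Optimal sample size).** *Under the assumptions of Theorem 3(b), $\mathcal R^{\rm opt}_d\sim d^{1-2\beta/n}$, and (3) holds for all $d$ with a constant independent of $d$. One may take $D=d/\delta^2$ in general, and $D=d+\log(1/\delta)$ in the bounded case.*

The identity is tame and non-degenerate, so the corollary applies to the encoder as well.

Non-degeneracy cannot simply be omitted from Theorem 3(b). For example, let $Y=\sum_kf_k(z_1)\rho_k$, where the $f_k$ are sufficiently small smooth bumps whose supports have probabilities $p_k\to0$. This operator is tame, but $\|f_k\|_{L^4}/\|f_k\|_{L^2}\ge p_k^{-1/4}$.

### 3.2 A Weyl law for the PCA eigenvalues

Let $\mathcal H$ be $L^2(\mathbb T^n)$ or its mean-zero subspace. A *symbol* is a function $b(x,\xi)$ that is smooth and homogeneous of degree zero in $\xi\ne0$, with $b$ and all its $\xi$-derivatives continuous in $(x,\xi)$. Set

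$$
\operatorname{Op}(b)f(x)=\sum_{k\ne0}b(x,k)\hat f_ke^{ik\cdot x}.
$$

**Definition 5.** A tame operator is *microlocal* if there is $\tau\ge0$ with the following property. Almost surely, there are a symbol $b$ and a volume-preserving $C^1$ diffeomorphism $X$ of $\mathbb T^n$ such that

$$
\big\|\big(\Lambda^\tau L_j\Lambda^{-\tau}-\operatorname{Op}(b)W\big)\Delta_j\big\|_{L^2\to L^2}\to0,\qquad Wf=f\circ X^{-1}.
\tag{7}
$$

With $F=(\nabla X)\circ X^{-1}$, its *covariance symbol* is

$$
\sigma(x,\xi)=\mathbb E\Big[|b(x,\xi)|^2\,|F(x)^{\top}\xi|^{-2(\beta-\tau)}\Big],\qquad|\xi|=1 .
$$

Condition (7) says that, to leading order, a high-frequency perturbation is transported and multiplied by an amplitude.

**Theorem 6 (Weyl law).** *Let $\Psi^\dagger$ be microlocal with loss $q$, and let $\beta>n+q$. Then $\sigma$ is continuous, and*

$$
\lim_{j\to\infty}\frac{\lambda_j}{\kappa_j^{-2\beta}}=\Big(\operatorname{avg}\sigma^{\,n/(2\beta)}\Big)^{2\beta/n}.
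\tag{8}
$$

*If $\sigma>0$ everywhere, then $\Psi^\dagger$ is non-degenerate. The projection $\Pi_K$ onto frequencies $|k|\le K$ satisfies*

$$
\lim_{K\to\infty}\frac{\mathcal R(\Pi_K)}{\sum_{\kappa_\ell>K}\kappa_\ell^{-2\beta}}=\operatorname{avg}\sigma .
\tag{9}
$$

The proof is in Appendix C. When $\sigma\not\equiv0$, summing (8) determines the least dimension of a linear decoder with error $\epsilon$, up to a factor $1+o(1)$. Comparison with (9) shows that the best learned basis improves on Fourier truncation by a constant factor only. That factor is the ratio of two power means of $\sigma$.

### 3.3 Application to PDE operators

#### 3.3.1 Darcy flow

Let $n\ge2$, and let $f\ne0$ be smooth with mean zero. Consider the mean-zero solution of

$$
-\nabla\cdot(a\nabla w)=f\quad\text{on }\mathbb T^n,\qquad a=g(u),
$$

with $\mathcal H=L^2(\mathbb T^n)$. We allow two cases. In the *exponential case*, $g(u)=e^u$. In the *affine case*, $g(u)=u$ and $|z_\ell|\le Z$, and every function in

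$$
\mathcal U=\Big\{\bar u+\sum_\ell\kappa_\ell^{-\beta}t_\ell\rho_\ell:\ |t_\ell|\le Z\Big\}
\tag{10}
$$

is bounded below by a common positive constant. Set $\Psi^\dagger(u)=\Lambda w$, so that errors are measured in the norm $\|\nabla w\|_{L^2}$.

**Theorem 7.** *Let $\beta>3n/2$. The Darcy operator is tame with loss $n/2$ and microlocal, with*

$$
\sigma(x,\xi)=\mathbb E\Big|\frac{g'(u(x))}{g(u(x))}\,\xi\cdot\nabla w(x)\Big|^2>0\qquad\text{for all }(x,\xi).
$$

*Hence (8) and Corollary 4 hold. If the $z_\ell$ are bounded, the output satisfies (1).*

*Sketch of proof.* For a single coefficient, the linearization degenerates in directions orthogonal to $\nabla w$. Positivity appears only after averaging, and follows from unique continuation. See Appendix D.

For comparison, Lanthaler (2023, Section 3.4.1) treats Dirichlet conditions and coefficients $a=\bar a+\sum_\ell\gamma_\ell z_\ell\rho_\ell$. There $|z_\ell|\le1$, $\gamma_\ell\lesssim\ell^{-1-\alpha}$, and the $\rho_\ell$ are orthonormal in a space embedded in $L^\infty$. That work obtains error $d^{-2\alpha+\eta}$, for any $\eta>0$, from $N\sim d^{1+4\alpha}$ samples.

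For the fields (5) in a Sobolev space embedded in $L^\infty$, one has $\alpha<\beta/n-3/2$. Our smoothness condition therefore corresponds to $\alpha>0$. In the periodic problem, the true error is smaller than $d^{-2\alpha-2}$ for large $d$, and is reached with $N\sim d$.

The earlier setting allows an arbitrary law of $(z_\ell)$. In that generality the conjecture fails, even for independent coefficients.

**Proposition 8.** *For every $\alpha>0$, there is an instance of that Dirichlet problem, with independent $z_\ell$, such that the following holds for large $N$. With probability at least $3/4$, every PCA-Net whose encoder is computed from $N$ samples, with $d_{\mathcal X}\le N$, has mean squared error at least $cN^{-1}(\log N)^{-4-2\alpha}$.*

For $\alpha>1/2$ and small $\eta$, this rules out error $d^{-2\alpha+\eta}$ with $N\sim d$.

#### 3.3.2 Euler and Navier–Stokes equations

On $\mathbb T^n$, consider

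$$
\partial_ty+\mathcal N(y,y)=\nu\Delta y,\qquad\mathcal N(y,h)=\mathbb P\sum_{i=1}^nA_i(y)\partial_ih,\qquad y(0)=u.
\tag{11}
$$

The matrices $A_i(y)$ are symmetric and linear in $y$. The map $\mathbb P$ is either the identity or, for $n\ge2$, the projection onto mean-zero divergence-free fields. We take $\mathcal H=\mathbb PL^2$ and $\Psi^\dagger_\nu(u)=y(T)$.

The choice $A_i(y)=y_iI$ gives the incompressible Euler and Navier–Stokes equations. With $\mathbb P=I$ and $\nu=0$, the class includes isentropic gas dynamics and shallow water, written in velocity and rescaled sound speed.

Let $|z_\ell|\le Z$ and $\beta>3n/2+1$, and fix $s_0\in(n+1,s)$. We assume:

**(E)** Solutions with data in the set (10) exist on $[0,T]$ and are bounded in $H^{s_0}$, uniformly in the data and in $\nu\in[0,1]$.

This holds for small $T$ in all cases, and for every $T$ for two-dimensional incompressible flow (Majda, 1984; Kato and Ponce, 1988; Majda and Bertozzi, 2002).

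**Theorem 9.** *Under these assumptions:*

*(a) For $\nu=0$, the solution operator is tame and non-degenerate, and $y(T)$ satisfies (1).*

*(b) There is $c>0$ such that, for $\nu\in[0,1]$ and $1\le d\le c\nu^{-n/2}$, one has $\mathcal R_d^{\rm opt}\sim d^{1-2\beta/n}$, and (3) holds with $D=d+\log(1/\delta)$. All constants are independent of $\nu$. For $\nu=0$, every $d$ is allowed.*

*(c) For the two-dimensional Euler equations, let $X$ be the particle flow at time $T$ and $F=(\nabla X)\circ X^{-1}$. The PCA eigenvalues of the velocity satisfy*

$$
\lim_{j\to\infty}\frac{\lambda_j(T)}{\lambda_j(0)}=\Big[\operatorname{avg}\Big(\mathbb E\,|F(x)^\top\xi|^{-2s}\Big)^{1/\beta}\Big]^{\beta},\qquad s=\beta-1.
$$

*Sketch of proof.* Energy estimates give (6). For $\nu=0$, running the linearized equation backwards gives the inverse required in Theorem 3(c). Viscosity is a small perturbation at frequencies below $\nu^{-1/2}$. Finally, high-frequency vorticity perturbations are passively transported, which gives (7). See Appendix E.

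In two dimensions, $\beta>4$ means exactly that the data lie in $H^3$. This is the least regularity allowed in Lanthaler (2023, Section 3.4.2). By (4), mean squared error $\epsilon\gtrsim\nu^s$ requires $d_{\mathcal Y}\gtrsim\epsilon^{-1/s}$. At fixed confidence, it is achieved with

$$
d_{\mathcal X}\sim d_{\mathcal Y}\sim N\sim\epsilon^{-1/s}.
$$

**Remark 10.** The covariance of the vorticity is $\Lambda^{-s}S\Lambda^{-s}$, and the proof of (8) gives the eigenvalue ratio $(\operatorname{avg}\sigma^{1/s})^s$. Since $\det F=1$, the mean of $|F^\top\xi|^{-2}$ over the circle equals one. By Jensen's inequality, the ratio is at least one, with equality exactly when $FF^\top$ is non-random. Thus it is the uncertainty in the stretching that makes the vorticity harder to compress.

## 4. Conclusion

For a tame operator, the normalized output covariance agrees, up to a compact term, with that of a random linear operator built from its derivatives. This gives the order of the PCA eigenvalues, their exact asymptotics in the microlocal case, and the optimal order of the PCA sample size. Only two derivatives of the operator are used.

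Several restrictions remain. The positive PDE results are periodic. At a Dirichlet boundary the Darcy symbol vanishes in tangential directions, so a different lower bound would be needed. The Navier–Stokes result does not cover $d\gg\nu^{-n/2}$. The constant in (1) comes from a compactness argument and is not explicit. Finally, $N$ counts the samples used for the encoder and decoder; the training of the network $\psi$ is not addressed.

## Appendix A. Proof of Proposition 1

Put $\mathcal R^*=\mathcal R_d^{\rm opt}$, $\lambda=\mathcal R^*/d$ and $H=(\Sigma+\lambda)^{-1/2}$. Define

$$
\Gamma=H(\Sigma+\Theta)H,\qquad\Xi=H(\Sigma-\hat\Sigma)H,\qquad\vartheta=\sup_{\|v\|\le1}\langle\Xi v,v\rangle .
$$

Then $\|\Gamma\|\le1$ and $\operatorname{tr}\Gamma\le d+2\mathcal R^*/\lambda=3d$.

Let $P$ be an optimal projection, and let $\Pi$ project onto $\operatorname{ran}P+\operatorname{ran}\hat P_d$. Both $\Pi-P$ and $\Pi-\hat P_d$ are orthogonal projections of rank at most $d$. Since $\operatorname{tr}((P-\hat P_d)\hat\Sigma)\le0$,

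$$
\begin{aligned}
\mathcal R(\hat P_d)-\mathcal R^*&\le\operatorname{tr}\big((\Pi-\hat P_d)(\Sigma-\hat\Sigma)\big)+\operatorname{tr}\big((\Pi-P)(\hat\Sigma-\Sigma)\big)\\
&\le\vartheta\,\big(\mathcal R(\hat P_d)+\mathcal R^*\big)+\operatorname{tr}\big((\Pi-P)(\hat\Sigma-\Sigma)\big).
\end{aligned}
\tag{12}
$$

**Fourth moments.** The last trace is at most $\sqrt d\,\|P^\perp(\hat\Sigma-\Sigma)P^\perp\|_{HS}$. By independence, Minkowski's inequality and (2), the expectation of this bound is at most

$$
\sqrt{d/N}\,\big(\mathbb E\|P^\perp Y\|^4\big)^{1/2}\le8L\sqrt{d/N}\,\mathcal R^*.
$$

For $\vartheta$ we use the variational argument of Oliveira (2016). Fix a finite-dimensional subspace $\mathcal H_0$ and $t>0$. For $\theta\in\mathcal H_0$, set

$$
\Phi(\theta)=Nt\langle\Xi\theta,\theta\rangle-\tfrac12Nt^2\,\mathbb E\langle HY,\theta\rangle^4 .
$$

The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\mathbb Ee^{\Phi(\theta)}\le1$.

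Let $\pi_v=\mathcal N(v,I/d)$ on $\mathcal H_0$, with $\|v\|\le1$. Its relative entropy with respect to $\pi_0$ is at most $d/2$. The entropy variational formula and Jensen's inequality therefore yield

$$
\mathbb E\sup_v\int\Phi\,d\pi_v\le\frac d2+\log\int\mathbb Ee^\Phi\,d\pi_0\le\frac d2 .
$$

Now $\int\langle\Xi\theta,\theta\rangle\,d\pi_v=\langle\Xi v,v\rangle+d^{-1}\operatorname{tr}_{\mathcal H_0}\Xi$, and the last term has mean zero. Also,

$$
\int\mathbb E\langle HY,\theta\rangle^4d\pi_v\le16L^2\int\langle\Gamma\theta,\theta\rangle^2d\pi_v\lesssim L^2 .
$$

Letting $\mathcal H_0$ increase to $\mathcal H$, we obtain $\mathbb E\vartheta\lesssim tL^2+d/(tN)$. Optimizing in $t$ gives $\mathbb E\vartheta\lesssim L\sqrt{d/N}$.

Apply Markov's inequality to both estimates. For $N\ge Cd/\delta^2$, we have $\vartheta\le1/2$ on the resulting event, and (12) gives (3).

**All moments.** We use Theorem 9 of Koltchinskii and Lounici (2017). If a centered vector satisfies (1), and its covariance has norm at most $1$ and trace at most $3d$, then for $t\geq1$ and $N\ge d+t$ its sample covariance has operator-norm error at most $C\sqrt{(d+t)/N}$, with probability at least $1-e^{-t}$. Multiplication by an independent sign removes the centering assumption.

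Let $Y'\sim\mathcal N(0,\Theta)$ be independent of $Y$, and put $Y_\pm=Y\pm Y'$. The theorem applies to $HY_\pm$ and $HY'$. Since

$$
Y\otimes Y=\tfrac12(Y_+\otimes Y_++Y_-\otimes Y_-)-Y'\otimes Y',
$$

we get $\|\Xi\|\le C\sqrt{D/N}$ with probability at least $1-\delta$. The last trace in (12) is at most $2\|\Xi\|\mathcal R^*$, and (3) follows. ∎

## Appendix B. Proof of Theorem 3

### B.1 A compactness criterion

Call a bounded operator $Z$ *banded* if $\Delta_iZ\Delta_j=0$ whenever $|i-j|$ is sufficiently large. The norm closure $\mathfrak B$ of the banded operators is a $C^*$-algebra. Summation over diagonals shows that a block matrix with $\|\Delta_iZ\Delta_j\|\le G2^{-|i-j|}$ belongs to $\mathfrak B$ and has norm at most $3G$.

**Lemma 11.** *If $Z\in\mathfrak B$ and $\|\Delta_{j+k}Z\Delta_j\|\to0$ as $j\to\infty$ for every fixed $k$, then $Z$ is compact.*

*Proof.* Each diagonal $Z_k=\sum_j\Delta_{j+k}Z\Delta_j$ is compact. The Fejér means $\sum_{|k|<R}(1-|k|/R)Z_k$ are averages of conjugates of $Z$ by the unitaries $\sum_je^{ijt}\Delta_j$. They are therefore contractive as functions of $Z$. They converge to $Z$ in norm when $Z$ is banded, and hence for all $Z\in\mathfrak B$. ∎

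### B.2 Proof of the theorem

Below, $G$ denotes a random variable with finite moments of all orders, which is constant in the bounded case.

**Step 1: The linear part.** By (6),

$$
\|\Delta_iB\Delta_j\|\lesssim G_m2^{(\beta-m)(i-j)}.
$$

Take $m=0$ for $i\le j$, and $m\ge\beta+1$ for $i>j$. As $\beta>1$, this gives

$$
\|\Delta_iB\Delta_j\|\le G2^{-|i-j|}.
\tag{13}
$$

Hence $B\in\mathfrak B$ and $\|B\|\le G$.

**Step 2: The remainder.** By Doob's inequality for reverse martingales, $\sup_kk^{-1}\sum_{\ell\le k}z_\ell^2$ has finite moments of all orders. Since $\dim V_j\lesssim2^{jn}$,

$$
\|u^{j+1}-u^j\|_0\le G2^{-js}.
\tag{14}
$$

Define $Q_j=\Psi^\dagger(u^{j+1})-\Psi^\dagger(u^j)-L_j(u^{j+1}-u^j)$. The two bounds in (6) give

$$
\|Q_j\|_m\le G2^{j(m-s)},\qquad\|Q_j\|_0\le G2^{j(q-2s)} .
$$

Interpolating, and using $2s=2\beta-n$, we find

$$
\|Q_j\|_\beta\le G\,2^{j[\,n+q-\beta+(s-q)\beta/m\,]}.
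$$

For large $m$ the exponent is negative. Thus, for some $\eta>0$,

$$
\|Q_j\|_\beta\le G2^{-\eta j}.
\tag{15}
$$

Consequently $Q=\Psi^\dagger(\bar u)+\sum_jQ_j$ satisfies $\|Q\|_\beta\le G$.

**Step 3: The martingale.** For $\phi\in\mathcal H$, define

$$
M\phi=\sum_\ell z_\ell\langle B\rho_\ell,\phi\rangle,\qquad J\phi=M\phi+\langle\Lambda^\beta Q,\phi\rangle .
\tag{16}
$$

The coefficient of $z_\ell$ depends only on earlier blocks, and the squares of the coefficients sum to $\|B^*\phi\|^2$. So $M\phi$ is the limit of an $L^2$-bounded martingale, with $\mathbb E(M\phi)^2=\mathbb E\|B^*\phi\|^2$.

Since $\mathbb Ee^{tz_\ell}\le e^{Ct^2}$, the exponential supermartingale gives, for $\|\phi\|=1$ and $t,b>0$,

$$
\operatorname{Prob}(|M\phi|>t)\le2e^{-ct^2/b^2}+\operatorname{Prob}(\|B\|>b).
$$

Take $b=\sqrt t$ in general, and $b$ constant in the bounded case. Together with Step 2, this proves

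$$
\|J\phi\|_{L^p_\mu}\le C_p\|\phi\|,
\tag{17}
$$

with $C_p\lesssim\sqrt p$ in the bounded case.

Telescoping gives $\langle Y,\phi\rangle=J\Lambda^{-\beta}\phi$. Hence $\Sigma=\Lambda^{-\beta}S\Lambda^{-\beta}$, where $S=J^*J$ and $J$ is viewed as a map into $L^2_\mu$. The operator $J-M$ is Hilbert–Schmidt, with squared norm $\mathbb E\|Q\|_\beta^2$, and $M^*M=\mathbb E[BB^*]$. This proves (a).

**Step 4: Equivalence of moments.** If $\Psi^\dagger$ is non-degenerate, then $S$ is Fredholm. So $\ker J$ has finite dimension $k_0$, and

$$
\|J\phi\|_{L^2_\mu}\ge c\operatorname{dist}(\phi,\ker J).
$$

Adding an element of $\ker J$ to $\phi$ does not change the random variable $J\phi$. Therefore (17) improves to $\|J\phi\|_{L^p_\mu}\le C_p\operatorname{dist}(\phi,\ker J)$, which gives the moment inequality in (b). The min–max principle gives $\kappa_{j+k_0}^{-2\beta}\lesssim\lambda_j\lesssim\kappa_j^{-2\beta}$.

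**Step 5: A right inverse modulo compact operators.** Fix $u$ in the event described in (c), and allow constants to depend on $u$. As in Step 1,

$$
\tilde B=\Lambda^\beta\Big(\sum_jM_j\Delta_j\Big)\Lambda^{-\beta}\in\mathfrak B .
$$

We claim that $B\tilde B-I$ is compact. By Lemma 11, it suffices to show that, for fixed $k$,

$$
\Big\|\Delta_{j+k}\sum_i(L_i-L_j)\Delta_ih\Big\|_0\to0,
\tag{18}
$$

uniformly over $h=M_j\phi$ with $\phi\in\operatorname{ran}\Delta_j$ and $\|\phi\|_0=1$. Note that $\|h\|_0\lesssim1$ and $\|h\|_1\lesssim2^j$.

Fix an integer $R$. By (6) and (14), for $|i-j|\le R$,

$$
\|(L_i-L_j)|_{V_{j+R}}\|\le C_R2^{j(q-s)}\to0 .
\tag{19}
$$

Split the sum in (18) into three parts.

- The terms with $|i-j|\le R$ tend to zero by (19).
- The terms with $i>j+R$ contribute $O(2^{-R})$, since the $L_i$ are uniformly bounded and $\|\Delta_ih\|_0\lesssim2^{j-i}$.
- For $i<j-R$, (6) with $m=1$ gives $\sum_i\|\Delta_{j+k}L_i\Delta_ih\|_0\le C_k2^{-R}$. With $h'=\sum_{i<j-R}\Delta_ih$, it also gives $\|\Delta_{j+k}L_{j-R}h'\|_0\le C_k2^{-R}$. By (19), replacing $L_{j-R}$ by $L_j$ costs $o(1)$.

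Letting $j\to\infty$ and then $R\to\infty$ proves (18).

If unit vectors $\phi_k$ converge weakly to zero, it follows that $\liminf_k\|B^*\phi_k\|\ge\|\tilde B\|^{-1}$ on an event of positive probability. By Fatou's lemma, $\liminf_k\mathbb E\|B^*\phi_k\|^2>0$. Weyl's criterion for the essential spectrum now gives (c). ∎

## Appendix C. Proof of Theorem 6

We complexify all operators and, in the mean-zero case, extend them by zero on constants.

### C.1 Pseudodifferential preliminaries

Let $\mathfrak A$ be the norm closure of the classical pseudodifferential operators of order zero on $\mathbb T^n$. We use two known results.

**(P1)** The algebra $\mathfrak A$ contains the compact operators, and the principal symbol identifies its quotient by them with $C(\mathbb T^n\times S^{n-1})$ (Seeley, 1965).

**(P2)** If $Z$ is classical of order zero with principal symbol $p$, the singular values of $Z\Lambda^{-\beta}$ satisfy

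$$
\kappa_j^{\beta}\,s_j(Z\Lambda^{-\beta})\to\big(\operatorname{avg}|p|^{n/\beta}\big)^{\beta/n}
$$

(Birman and Solomyak, 1977; see also Ponge, 2023).

Statement (P2) extends to $Z\in\mathfrak A$. Indeed, $\|Z-Z'\|\le\varepsilon$ implies $s_j((Z-Z')\Lambda^{-\beta})\lesssim\varepsilon\kappa_j^{-\beta}$. Apply $s_{i+j-1}(Z_1+Z_2)\le s_i(Z_1)+s_j(Z_2)$ in both directions with $j=\lceil\eta i\rceil$, and let $i\to\infty$, then $\varepsilon\to0$, then $\eta\to0$.

By (P1), $\mathfrak A$ is generated by compact operators, homogeneous Fourier multipliers, and multiplication by trigonometric polynomials. In particular, it is separable and contained in $\mathfrak B$.

We also use functions $b(x,\xi)$ with the regularity of a symbol, but with compact support in $\{\xi\ne0\}$ in place of homogeneity. For either type, let $\operatorname{Op}_\hbar(b)$ be the operator obtained from $b(x,\hbar k)$. Write $\approx$ for equality up to a term whose norm tends to zero with $\hbar$.

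Expansion in spherical harmonics or Fourier series gives $b=\sum_lc_l(x)g_l(\xi)$, with $\sum_l\|c_l\|_\infty\|g_l\|_\infty<\infty$ and $g_l$ of the same type as $b$. Thus $\operatorname{Op}(b)\in\mathfrak A$ for every symbol $b$. Moreover,

$$
\operatorname{Op}_\hbar(b)\operatorname{Op}_\hbar(b')\approx\operatorname{Op}_\hbar(bb')
\tag{20}
$$

if one factor has compact support. To see this, approximate the $c_l$ by trigonometric polynomials. The claim then reduces to the uniform continuity of the $g_l$ on compact subsets of $\{\xi\ne0\}$.

Finally, for $g\in C_c^\infty(\mathbb R^n\setminus\{0\})$,

$$
W\operatorname{Op}_\hbar(g)\approx\operatorname{Op}_\hbar\big(g(F(x)^\top\xi)\big)\,W .
\tag{21}
$$

To prove this, lift $A=X^{-1}$ to $\mathbb R^n$, and write $g(\xi)=\int\check g(y)e^{-iy\cdot\xi}dy$. Since $A$ preserves volume, $W$ is unitary, and

$$
W\operatorname{Op}_\hbar(g)W^*f(x)=\int_{\mathbb R^n}\check g\Big(\frac{A(x)-A(x-\hbar y)}{\hbar}\Big)f(x-\hbar y)\,dy .
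$$

For each $y$, the kernel converges to $\check g(F(x)^{-1}y)$ uniformly in $x$. It is dominated by an integrable function of $y$, because $A$ is bi-Lipschitz. Minkowski's inequality gives (21).

### C.2 The symbol of the covariance

Fix $u$ for which (7) holds. Put $\gamma=\beta-\tau$ and

$$
p(x,\xi)=b(x,\xi)\,|\xi|^{\gamma}\,|F(x)^\top\xi|^{-\gamma}.
$$

We first show that

$$
\|\Delta_i(B-\operatorname{Op}(p)W)\|\to0 .
\tag{22}
$$

Let $\hbar=2^{-i}$. Choose $\zeta,\chi\in C_c^\infty(\mathbb R^n\setminus\{0\})$ with values in $[0,1]$, such that $\zeta=1$ on $1\le|\xi|\le2$ and $\chi=1$ on $2^{-R}\le|\xi|\le2^{R+1}$. Take $R$ so large that $\chi(F(x)^\top\xi)=1$ on the support of $\zeta$.

By (13), $\|\Delta_iB(I-\operatorname{Op}_\hbar(\chi))\|\lesssim G2^{-R}$ for $i>R$. The range of $\operatorname{Op}_\hbar(\chi)$ meets a bounded number of blocks. Hence (7), (21) and (20) give

$$
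\begin{aligned}
\Delta_iB\operatorname{Op}_\hbar(\chi)&\approx\Delta_i\operatorname{Op}_\hbar(\zeta|\xi|^\gamma)\operatorname{Op}(b)\,W\operatorname{Op}_\hbar(\chi|\xi|^{-\gamma})\\
&\approx\Delta_i\operatorname{Op}_\hbar(\zeta p)\,W\approx\Delta_i\operatorname{Op}(p)\,W .
\end{aligned}
$$

Letting $R\to\infty$ proves (22).

Since $WW^*=I$, every fixed diagonal of $BB^*-\operatorname{Op}(p)\operatorname{Op}(p)^*$ tends to zero. This operator lies in $\mathfrak B$, so it is compact by Lemma 11. Thus $BB^*\in\mathfrak A$, with symbol $|p|^2$.

As $\mathfrak A$ is separable and $\mathbb E\|B\|^2<\infty$, the expectation of $BB^*$ is a Bochner integral in $\mathfrak A$. By Theorem 3(a), $S\in\mathfrak A$, with symbol $\mathbb E|p|^2=\sigma$.

### C.3 Conclusion of the proof

By (P1), $\sigma$ is continuous, and $S$ is Fredholm if $\sigma>0$. Since $\lambda_j=s_j(S^{1/2}\Lambda^{-\beta})^2$, the extension of (P2) gives (8).

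For normalized Fourier modes $e_k$,

$$
\langle Se_k,e_k\rangle=(2\pi)^{-n}\int_{\mathbb T^n}\sigma(x,k/|k|)\,dx+o(1)\qquad(|k|\to\infty).
$$

Indeed, the corresponding identity holds for compact operators and for products of a multiplication operator and a homogeneous multiplier. It extends to $\mathfrak A$ by density. Multiply by $|k|^{-2\beta}$ and sum over $|k|>K$. Comparison with a Riemann integral gives (9). ∎

## Appendix D. Proofs for Darcy flow

### D.1 Proof of Theorem 7

**Tameness.** Fix $s_0\in(n,s)$. By Minkowski's inequality, $\|u\|_{s_0}$ is sub-Gaussian. Let $G$ denote a quantity of the form $C\exp(C\|u\|_{s_0})$. It has finite moments of all orders, and is bounded if the $z_\ell$ are.

Let $v\in\mathcal U_j$, $K=2^j$ and $a=g(v)$. Since $s_0>n/2+1$, Sobolev embedding and the composition estimate give

$$
\|a^{-1}\|_\infty+\|a\|_{W^{1,\infty}}\le G,\qquad\|a\|_{n+m}+\|g'(v)\|_{n+m}\le GK^m .
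$$

Differentiating the equation and using Moser's commutator estimate, we obtain

$$
\|\nabla w\|_m\le G\big(1+\|\nabla w\|_{m-1}+\|a\|_m\|\nabla w\|_\infty\big).
$$

For $m=n$, use $\|\nabla w\|_0\le G$ and $\|\nabla w\|_\infty\lesssim\|\nabla w\|_0^{1/2}\|\nabla w\|_n^{1/2}$. Interpolation and Young's inequality give $\|\nabla w\|_n\le G$. Induction then gives $\|\nabla w\|_{n+m}\le GK^m$. Consequently the derivatives of order $m$ of $a$, $g'(v)$ and $\nabla w$ are bounded pointwise by $GK^m$.

The solution depends smoothly on $v$, by the implicit function theorem. Its derivative $w_h$ in direction $h\in V_j$ solves

$$
\nabla\cdot\big(a(\nabla w_h+hc)\big)=0,\qquad c=\frac{g'(v)}{g(v)}\nabla w .
\tag{23}
$$

Differentiate (23), apply the energy estimate, and induct on the order. This gives $\|\nabla w_h\|_m\le GK^m\|h\|_0$. The second derivative solves

$$
-\nabla\cdot(a\nabla w_{hk})=\nabla\cdot\big(g'(v)(h\nabla w_k+k\nabla w_h)+g''(v)hk\nabla w\big).
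$$

Since $\|h\|_\infty\lesssim K^{n/2}\|h\|_0$, and likewise for $k$, (6) follows with $q=n/2$.

The energy estimate and the $H^n$ bound also show, by interpolation, that $v\mapsto\nabla w$ is continuous from $H^{s_0}$ to $C(\mathbb T^n)$. In particular, $\Psi^\dagger(u^j)\to\Psi^\dagger(u)$.

**The symbol.** Let $L:h\mapsto\Lambda w_h$ be defined by (23) at $v=u$. The coefficients $a$ and $c$ for $u^j$ converge uniformly to those for $u$, so $L_j\to L$ in operator norm on $L^2$. Dividing (23) by $a$ gives

$$
Lh=\Lambda^{-1}\nabla\cdot(hc)+\Lambda^{-1}\big(a^{-1}\nabla a\cdot(\nabla w_h+hc)\big).
$$

The second term is a compact operator of $h$. By (P1), the first equals $\operatorname{Op}(i\xi\cdot c/|\xi|)$ up to a compact operator. Every compact $Z$ satisfies $\|Z\Delta_j\|\to0$. Thus (7) holds with $\tau=0$ and $W=I$, and $\sigma$ has the stated form.

**Positivity.** Suppose $\sigma(x_0,\xi)=0$. By continuity, $\xi\cdot\nabla w(x_0)=0$ on the support of $\mu$ in $H^{s_0}$. This support contains $\bar u+t\rho_\ell$ for every $\ell$ and all small $t$. Hence $\xi\cdot\nabla w_h(x_0)=0$ at $v=\bar u$, for every trigonometric polynomial $h$.

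Let $\bar a,\bar w$ correspond to $\bar u$, and let the distribution $p$ solve

$$
\nabla\cdot(\bar a\nabla p)=\xi\cdot\nabla\delta_{x_0}.
$$

It is smooth away from $x_0$. Pairing with $w_h$ and using (23), we find that $g'(\bar u)\nabla\bar w\cdot\nabla p$ annihilates every $h$. Therefore $\nabla\bar w\cdot\nabla p=0$.

Since $f\ne0$, the function $\bar w$ is not constant. Choose a smooth $\Phi\ge0$ that vanishes near $\bar w(x_0)$, with $\Phi(\bar w)\not\equiv0$. Testing the equation for $p$ against $\Phi(\bar w)p$ gives

$$
\int\bar a\,\Phi(\bar w)\,|\nabla p|^2=0 .
$$

So $p$ is constant on an open set. A solution of a second-order elliptic equation with smooth coefficients that vanishes on an open subset of a connected domain vanishes identically (Aronszajn, 1957). Hence, after subtracting a constant, $p$ is supported at $x_0$.

An elliptic operator of order two maps a nonzero distribution supported at a point to one of order at least two. But $\xi\cdot\nabla\delta_{x_0}$ is nonzero and has order one. This contradiction proves $\sigma>0$. Theorems 3 and 6 give the remaining claims. ∎

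### D.2 Proof of Proposition 8

Take the domain $(0,1)$, $f=1$, and input space $H^1(0,1)$. Let $\rho_\ell$ be $\cos(\pi\ell x)$ normalized in $H^1$, let $\gamma_\ell=\ell^{-1-\alpha}$, and let $\bar a$ be a large constant. For odd $\ell$, let $z_\ell$ be uniform on $[-1,1]$. For even $\ell$, let $z_\ell$ equal $1$ with probability $2^{-\ell}$, and $0$ otherwise.

Let $\ell$ be the least even integer with $N2^{-\ell}\le1/4$. With probability at least $3/4$, all samples have $z_\ell=0$. The samples are almost surely linearly independent, so the first $d_{\mathcal X}\le N$ empirical eigenvectors lie in their span. The PCA-Net then takes the same value at $a$ and at $\tilde a=a+\gamma_\ell\rho_\ell$.

The corresponding solutions satisfy $aw'=b-x$ and $\tilde a\tilde w'=\tilde b-x$, with $b,\tilde b\in(0,1)$. Therefore

$$
\tilde a(\tilde w'-w')=\tilde b-b-\gamma_\ell\rho_\ell w' .
$$

On one of the intervals $[0,1/4]$ and $[3/4,1]$, the function $w'$ has a fixed sign and $|w'|\gtrsim1$. For $\ell\ge8$, each of the sets $\{\pm\cos(\pi\ell x)\ge1/2\}$ meets that interval in measure at least $1/24$. Hence the $L^2$ distance of $\rho_\ell w'$ from the constants is at least $c/\ell$, and

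$$
\|\tilde w'-w'\|_{L^2}\gtrsim\ell^{-2-\alpha}.
$$

Conditioning on all coefficients other than $z_\ell$ shows that the mean squared error is at least $c\,2^{-\ell}\ell^{-4-2\alpha}$. Since $2^\ell\sim N$, this is the claim. ∎

## Appendix E. Proof of Theorem 9

All constants in this appendix are independent of $\nu\in[0,1]$ and of the data in $\mathcal U$.

### E.1 Tameness and non-degeneracy

By (E), $\nabla y$ is uniformly bounded. The commutator energy estimate (Kato and Ponce, 1988) then gives $\|y(t)\|_m\le C_m\|y(0)\|_m$ for all $m\ge0$. The $L^2$ estimate for differences shows that the solution map is Lipschitz on $\mathcal U$ in $L^2$. In particular, $\Psi_\nu^\dagger(u^j)\to\Psi_\nu^\dagger(u)$.

Let $y(0)=v\in\mathcal U_j$ and $K=2^j$. Since $\|v\|_{s_0+m}\le C_mK^m$,

$$
\|\partial^\gamma\nabla y(t)\|_\infty\le C_\gamma K^{|\gamma|}.
\tag{24}
$$

Energy estimates for difference quotients give smooth dependence on smooth data. The first derivative solves

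$$
\partial_th+\mathcal N(y,h)+\mathcal N(h,y)=\nu\Delta h .
\tag{25}
$$

Put $E_m(h)=\sum_{|\gamma|\le m}K^{-2|\gamma|}\|\partial^\gamma h\|_0^2$. Differentiate (25) and test against $K^{-2|\gamma|}\partial^\gamma h$. By symmetry of the $A_i$, the top-order transport term is bounded by $C\|\nabla y\|_\infty E_m$. Every other product contains a derivative of $y$, and is bounded by $C_mE_m$ through (24). The viscous term is nonpositive. Thus

$$
E_m(h(t))\le C_mE_m(h(0)).
\tag{26}
$$

For $h(0)\in V_j$, this gives the first bound in (6), and also $\|h(t)\|_\infty\lesssim K^{n/2}\|h(0)\|_0$.

The second derivative solves (25) with zero data and source $-\mathcal N(h,k)-\mathcal N(k,h)$. The source has $L^2$ norm at most $CK^{n/2+1}\|h(0)\|_0\|k(0)\|_0$. Hence $\Psi^\dagger_\nu$ is tame with loss $q=n/2+1$, and we are in the bounded case.

For $\nu=0$, equation (25) can be solved backwards, and (26) holds in both time directions. Theorem 3(c) applies with $M_j=L_j^{-1}$. This proves (a).

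### E.2 Injectivity at zero viscosity

Let $J_\nu$ be the map (16) for $\Psi_\nu^\dagger$. We show that $\ker J_0=\{0\}$. For every $i$,

$$
J_0\phi=\langle\Lambda^\beta\Psi_0^\dagger(u^i),\phi\rangle+\sum_{\kappa_\ell\ge2^i}z_\ell\langle B\rho_\ell,\phi\rangle+\sum_{j\ge i}\langle\Lambda^\beta Q_j,\phi\rangle .
$$

Suppose $J_0\phi=0$, and take the conditional expectation given $u^i$. By (15) and continuity,

$$
|\langle\Lambda^\beta\Psi_0^\dagger(v),\phi\rangle|\lesssim2^{-\eta i}\|\phi\|
$$

for every $v$ in the support of $u^i$.

For fixed $\ell$ and small $t$, the point $v=\bar u+t\rho_\ell$ lies in this support for all large $i$. So the left side vanishes there. Differentiating in $t$ gives $\langle\Lambda^\beta L_0\rho_\ell,\phi\rangle=0$ for every $\ell$. By (26), $L_0$ is an isomorphism of $\mathcal H^m$ for every integer $m\ge\beta$. Hence $\phi=0$.

Step 4 of Appendix B now yields

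$$
\|J_0\phi\|_{L^2_\mu}\ge c\|\phi\|\qquad(\phi\in\mathcal H).
\tag{27}
$$

### E.3 Small viscosity

Superscripts now indicate the viscosity. For equal initial data, the energy estimate gives $\|y^\nu-y^0\|_0\lesssim\nu$. Since $s_0>n+1$, interpolation with (E) gives

$$
\|y^\nu-y^0\|_\infty\lesssim\nu^{1/2},\qquad\|\nabla(y^\nu-y^0)\|_\infty\lesssim\nu^{\theta}
$$

for some $\theta\in(0,1/2]$. The difference $h^\nu-h^0$ solves the viscous equation (25) with zero data and source

$$
\nu\Delta h^0-\mathcal N(y^\nu-y^0,h^0)-\mathcal N(h^0,y^\nu-y^0).
$$

By (26), the source has $L^2$ norm at most $C(\nu K^2+\nu^{1/2}K+\nu^\theta)\|h(0)\|_0$. Together with the uniform bound (6), this implies

$$
\|(L_j^\nu-L_j^0)\Delta_j\|\lesssim(\nu4^j)^\theta .
$$

Let $P_i$ project onto $V_i$. Use the last estimate on diagonals at distance at most $R$ from the main diagonal, and (13) on the others. Then

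$$
\|P_i(B^\nu-B^0)\|\le C2^{-R}+C_R(\nu4^i)^\theta .
$$

As $\nu\to0$, the term $\Psi_\nu^\dagger(\bar u)$ and each $Q_j^\nu$ converge in $L^2$, uniformly in $u$. They are bounded in every $H^m$, so they converge in $H^\beta$. By (15), $Q^\nu\to Q^0$ in $H^\beta$, uniformly in $u$.

The martingale isometry and (27) therefore give $c_0>0$ such that

$$
\|J_\nu\phi\|_{L^2_\mu}\ge\tfrac c2\|\phi\|\qquad\text{whenever }\phi\in V_i\text{ and }\nu4^i\le c_0 .
\tag{28}
$$

Given $d$, let $i$ be least with $\dim V_i\ge2d$. Then $2^{in}\sim d$, so (28) applies if $d\nu^{n/2}$ is sufficiently small. By the min–max principle, $\lambda_\ell\gtrsim\kappa_\ell^{-2\beta}$ for $\ell\le2d$. By (17), $\lambda_\ell\lesssim\kappa_\ell^{-2\beta}$ for all $\ell$. Hence $\mathcal R_d^{\rm opt}\sim d^{1-2\beta/n}$.

For arbitrary $\phi$, (28) and (17) give $\|\phi\|\lesssim\|J_\nu\phi\|_{L^2_\mu}+\|(I-P_i)\phi\|$. Thus

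$$
\Lambda^{-2\beta}\preceq C\big(\Sigma+\Lambda^{-2\beta}(I-P_i)\big).
$$

For a small constant $c'$, the operator $\Theta=c'\Lambda^{-2\beta}(I-P_i)$ meets the norm and trace conditions of Proposition 1. Theorem 3(a) gives (2) for all $p$. This proves (b).

### E.4 The symbol of the Euler equations

Let $n=2$ and $\nu=0$. The unitary map $\Lambda^{-1}\operatorname{curl}$ identifies $\mathcal H$ with the mean-zero scalar functions and commutes with $\Lambda$. Under this identification, $\Lambda L_j\Lambda^{-1}$ maps an initial vorticity perturbation to the final one.

Let $y$ and $y_j$ be the solutions with data $u$ and $u^j$, and let $X_t$ be the flow of $y$. Since $s>s_0>3$, stability in $L^2$ and interpolation give

$$
\|y-y_j\|_\infty\lesssim2^{-js(1-1/s_0)}\le2^{-2j}.
$$

Let $h$ solve (25) around $y_j$, and put $\omega=\operatorname{curl}h$. Suppose that $\omega(0)\in\operatorname{ran}\Delta_j$ has unit $L^2$ norm. Then $\|h(t)\|_0\lesssim2^{-j}$. The transported function $\tilde\omega(t)=\omega(0)\circ X_t^{-1}$ satisfies $\|\nabla\tilde\omega\|_0\lesssim2^j$, and

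$$
(\partial_t+y_j\cdot\nabla)(\omega-\tilde\omega)=-h\cdot\nabla\operatorname{curl}y_j+(y-y_j)\cdot\nabla\tilde\omega .
$$

By (E), $\nabla\operatorname{curl}y_j$ is uniformly bounded, so the right side is $O(2^{-j})$ in $L^2$. Therefore $\|\omega(T)-\tilde\omega(T)\|_0\lesssim2^{-j}$.

This is (7) with $\tau=1$, $b=1$ and $X=X_T$. The covariance symbol is $\sigma=\mathbb E|F^\top\xi|^{-2s}$. Applying Theorem 6 at times $T$ and $0$ proves (c). ∎
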